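# Individual Sequences versus Memoryless Sources in Sequential Decision with Finitely Many States

Claude

*Autonomous unpublished manuscript*

***Abstract*—An observer is told a state, selects a strategy, and incurs a loss that depends on the next letter from a finite alphabet. The observer competes with an arbitrary class of rules that map states to strategies. It is shown that with $M$ states, the minimax regret over individual sequences of length $n$ is at most $O(\log^3 n\,\log Mn)$ times the minimax regret over memoryless sources of state–letter pairs. This holds for every finite-valued nonnegative loss function, provided that the strategies used by the class are Bayes responses to distributions whose letter probabilities are at least $\rho>0$. The implied constant depends only on $\rho$ and the alphabet size. For the logarithmic loss and for squared error, the bound holds for every class, with one added to the second regret. In the same cases, with the same additive allowance, and for an arbitrary set of states, the individual-sequence regret is determined within a factor $O(\log^3 n)$ by a combinatorial quantity that involves only two strategies at a time. For the logarithmic loss this quantity is explicit. Examples show that the factor $\log M$ is needed, and that for a general loss the condition on the strategies cannot be dropped.**

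***Index Terms*—Sequential decision, individual sequences, minimax regret, Bayes envelope, finite-state machines, universal coding with side information, chaining.**

## I. Introduction

A sequential decision problem can be posed for data drawn from an unknown source, or for an individual sequence about which nothing is assumed. In both settings the observer is told a *state* $s_t$, which summarizes the past or carries side information. The observer then chooses a strategy $b_t$, sees a letter $x_t$, and pays $l(b_t,x_t)$. The total payment is compared with that of the best rule $b_t=f(s_t)$ in a class $\mathcal F$ of output functions, and the difference is the *regret*. In many solved examples the two settings lead to the same order of regret, although the second is formally much more demanding. Our purpose is to establish this agreement in general and to locate its limits.

Merhav and Feder [16], building on the work of Robbins [22] and Hannan [11], treated coding, gambling and prediction of individual sequences as one problem with a general loss function. Under regularity conditions, they proved that the least loss per letter of finite-state machines on a typical realization of a stationary ergodic source equals the Bayes loss of that source. Thus the two settings agree to first order. For the regret, they obtained a bound of order $M\log n$ when $\mathcal F$ contains all output functions on $M$ states and the Bayes response is Lipschitz. They also noted that such a bound is weak when the state is a long window of past data, because $M$ is then exponentially large.

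In that situation one restricts the output function, for instance to a linear form, a neural network or a smoothness class. The regret then depends jointly on the class and on the loss, and it may grow at any rate up to linear. We ask whether the two settings still agree at this finer level.

Let $R_n$ be the minimax regret over all sequences of states and letters, and let $r_n$ be the minimax expected regret when the pairs $(s_t,x_t)$ are independent and identically distributed (i.i.d.). We prove that

$$r_n\le R_n\le K\,\ln^3 n\,\ln (Mn)\,(r_n+1) \tag{1}$$

in three cases.

1. The loss is arbitrary, and each strategy used by $\mathcal F$ is a Bayes response to a distribution that gives every letter probability at least $\rho$.
2. The loss is logarithmic, and $\mathcal F$ is arbitrary.
3. The loss is squared error on $[0,1]$, and $\mathcal F$ is arbitrary.

The constant $K$ depends only on the alphabet size and, in the first case, on $\rho$. In the first case no smoothness, curvature or convexity is assumed, and no growth condition on $\mathcal F$ is assumed in any of them. For a window of $k$ past letters, the factor in (1) is linear in $k$. In the same three cases we determine $R_n$ within a factor $O(\ln^3 n)$, for finite or infinite state sets, up to an additive constant in the last two.

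Earlier results of this type restrict either the class or the loss. Abernethy, Agarwal, Bartlett and Rakhlin [1] expressed the minimax regret as a supremum over random processes. They observed that i.i.d. processes give a lower bound which is tight in some problems and not in others. For a single state, a recent paper [17] characterizes the minimax regret of every proper loss within a factor of the alphabet size times $\log n$. With a state–letter pair regarded as one letter, such a factor is linear in $M$.

For general classes under the Hamming and absolute losses, the regret is governed by Littlestone's dimension and its real-valued version [5], [14], [21]. For these losses a comparison like (1) follows from known counting bounds such as that of [2]. Rakhlin and Sridharan [19], [20] treated squared error and other convex losses. Their bounds match under curvature conditions and regular growth of the entropy of the class.

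The logarithmic loss has been harder. Upper bounds through covering numbers go back at least to [8], but Bilodeau, Foster and Roy [6] showed that covering the probabilities in the supremum norm cannot determine the regret. Liu, Attias and Roy [15] gave an exact expression as a worst-case Shtarkov sum. Jia, Polyanskiy and Rakhlin [12] covered the square roots of the probabilities. Their upper and lower bounds match, up to logarithms, for classes of sufficiently small entropy (the Donsker regime). Theorem 2 below applies to every class, and it shows that both distances are needed.

Our method is to let the loss supply its own notion of distance. Two strategies are considered far apart if hindsight gains much by choosing between them on a short i.i.d. sample. If the class can make many such choices independently, then a memoryless source forces a large regret. If it cannot, then a short description confines each output function to sets of mutually close strategies. On these sets, closeness itself implies the variance inequality that is usually derived from curvature assumptions.

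Several tools are borrowed: the duality of [1], the counting of shattered sets in [2] and [3], the description of a function by its mistakes in [5] and [10], and chaining against a negative drift as in [19]. Our schemes are obtained by backward induction, and no claim is made about their computational cost.

Section II treats a general loss. Section III treats the logarithmic and squared-error losses. Section IV gives the counterexamples, and Section V returns to Markovian and parametric schemes.

## II. Bayes Strategies under a General Loss

Let $\boldsymbol X$ be an alphabet of $A\ge2$ letters, $\boldsymbol S$ a set of states, $\boldsymbol B$ a set of strategies, and $l:\boldsymbol B\times\boldsymbol X\to[0,\infty)$ a loss function. Throughout, $n\ge4$, and $C$ denotes an absolute constant whose value may change from place to place.

We identify a strategy $b$ with its loss vector $l(b,\cdot)$. For a vector $c$ and a distribution $Q$ on $\boldsymbol X$, write $Qc=\sum_xQ(x)c(x)$ and $\|c\|=\max_x|c(x)|$. The Bayes envelope and the excess loss are

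$$U(Q)=\inf_{b\in\boldsymbol B}Q\,l(b,\cdot),\qquad \Delta(Q\|c)=Qc-U(Q). \tag{2}$$

Let $\mathcal F$ be a nonempty set of maps from $\boldsymbol S$ to $\boldsymbol B$. A scheme selects $b_t$, possibly at random, from $s_1,\dots,s_t$ and $x_1,\dots,x_{t-1}$. Its regret after $m$ rounds is

$$\mathrm{Reg}_m=\sum_{t=1}^m E\,l(b_t,x_t)-\inf_{f\in\mathcal F}\sum_{t=1}^m l(f(s_t),x_t),$$

where the expectation refers to the randomization. We compare three quantities:

$$R_n=\inf_{\text{schemes}}\ \max_{0\le m\le n}\ \sup_{s^m,x^m}\mathrm{Reg}_m, \tag{3}$$

$$r_n=\inf_{\text{schemes}}\ \max_{0\le m\le n}\ \sup_P E_P\,\mathrm{Reg}_m, \tag{4}$$

$$a_n=\max_{0\le m\le n}\ \sup_P\Big\{m\,U(X|S)-E_P\inf_{f\in\mathcal F}\sum_{t=1}^m l(f(S_t),X_t)\Big\}. \tag{5}$$

Here $P$ ranges over finitely supported distributions on $\boldsymbol S\times\boldsymbol X$, the pairs are i.i.d. under $P$, and $U(X|S)=\sum_sP(s)U(P(\cdot|s))$. No scheme has expected loss below $U(X|S)$ per round, so $0\le a_n\le r_n\le R_n$.

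The quantity $a_n$ involves no sequential scheme. It is the amount by which fitting $f$ to a sample improves on the Bayes loss of a *known* source, and so it is a finite-sample counterpart of the comparison in [16, Theorem 3].

*Assumption A:* There is $\rho>0$ such that for every $f\in\mathcal F$ and $s\in\boldsymbol S$, some distribution $Q$ with $\min_xQ(x)\ge\rho$ satisfies $\Delta(Q\|f(s))=0$.

The assumption holds, whatever the loss, if each rule in $\mathcal F$ forms a forecast with letter probabilities at least $\rho$ and responds to it optimally. Under the Hamming loss, every deterministic or randomized guess is optimal for the uniform distribution. Every class then qualifies, with $\rho=1/A$.

We next define the combinatorial quantity. A *test* for two vectors $c,c'$ consists of a finitely supported prior on distributions $Q$ and a mean $j\ge0$. One draws $Q$ from the prior, an independent Poisson variable $N$ of mean $j$, and $N$ independent letters from $Q$. The *value* of the test is

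$$E\Big[\sum_{t=1}^N U(\hat Q_t)-\min\Big\{\sum_{t=1}^N c(X_t),\ \sum_{t=1}^N c'(X_t)\Big\}\Big],$$

where $\hat Q_t$ is the conditional law of $X_t$ given the earlier letters. A test is *simple* if its prior is a single $Q$. With $W=\sum_{t\le N}(c-c')(X_t)$, the value of a simple test is

$$E\,W^+-j\Delta(Q\|c)=\tfrac12E|W|-\tfrac j2\big[\Delta(Q\|c)+\Delta(Q\|c')\big]. \tag{6}$$

Let $\phi_k(c,c')$ be the supremum of (6) over all $Q$ and all $j\le k$.

Consider a complete binary tree in which each internal node carries a state, and each of its two outgoing edges carries a vector. The tree is *realized* if for every path from the root to a leaf there is $f\in\mathcal F$ such that $l(f(s),\cdot)\le c$ coordinatewise, whenever the path leaves a node with state $s$ along an edge with vector $c$. A *cube* is a realized tree in which all nodes at the same depth carry the same state and vectors, and different depths carry different states. Define

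$$T_n=\sup D\lambda, \tag{7}$$

where the supremum is over $1\le D\le n$ and realized trees of depth $D$ with $\phi_{n/D}(c,c')\ge\lambda$ at every internal node.

*Theorem 1:* Let Assumption A hold, and put $\ell=\ln(n/\rho)$.

a) If there are $M$ states, then

$$a_n\le r_n\le R_n\le C\,\frac A\rho\,\ell^3(\ln M+A\ell)\,a_n. \tag{8}$$

b) For an arbitrary set of states,

$$\tfrac12T_n\le R_n\le C\,\frac A\rho\,\ell^3\,T_n. \tag{9}$$

The factors in (8) and (9) do not depend on the loss or on the class. Hence any bound on overfitting that holds for all memoryless sources, however it was obtained, becomes a regret bound for all individual sequences.

The classical case of a finite loss matrix deserves mention. A strategy is *admissible* if no other strategy has a loss vector that is coordinatewise no larger and somewhere smaller.

*Corollary 1:* Let $\boldsymbol B$ consist of the mixtures of finitely many strategies. There is $\rho>0$, depending only on the loss matrix, such that (8) and (9) hold for every class that uses only admissible strategies.

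Indeed, every admissible point of a polytope minimizes some linear form with strictly positive coefficients [4]. A form minimized at a relative interior point of a face is minimized on the whole face, and there are finitely many faces.

The proof of Theorem 1 rests on six lemmas. The first five do not use Assumption A, and they will serve again in Section III.

*Lemma 1:* Suppose that every internal node of a realized tree of depth $D$ has a test of mean at most $n/D$ and value at least $v$. Then $Dv\le2R_n$. If the tree is a cube, then $Dv\le2r_n$. If in addition the tests are simple, then $Dv\le2a_n$.

*Proof:* Take a scheme that nearly attains $R_n$, and restart it every $n$ rounds. The best losses on the separate blocks add up to at most the best loss on the whole sequence. The regret after $N$ rounds is therefore at most $\lceil N/n\rceil R_n$, up to an arbitrarily small error per block.

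Start at the root, present its state for the duration of its test, and move along the edge whose vector had the smaller total. Continue to a leaf, with independent tests. In each round the conditional expected loss of the scheme is at least $U(\hat Q_t)$. Some $f$ has total loss at most the sum of the minima along the path. The expected regret is thus at least $Dv$. The total length satisfies $EN\le n$, so $E\lceil N/n\rceil\le2$, which gives the first claim.

For a cube, use one test for each of its states, with means $j_s$. Draw the distributions $Q_s$ independently from their priors, and let $P(s,x)$ be proportional to $j_sQ_s(x)$. Take an independent Poisson number of i.i.d. pairs, with mean $\sum_sj_s\le n$. The subsequences at different states are then independent runs of the tests. The same argument, with a scheme that nearly attains $r_n$, gives the second claim.

If the tests are simple, $P$ is not random, and $Dv$ is at most the expression in braces in (5), averaged over $m=N$. Splitting into blocks bounds this by $E\lceil N/n\rceil a_n$. ∎

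For the next two lemmas, suppose that each $f$ has a *label* at each state, and that at most $L$ labels occur at any one state. Some pairs of distinct labels at the same state are declared to *conflict*. A *conflict tree* for $V\subseteq\mathcal F$ has a state and two conflicting labels at each internal node, and along each path some $f\in V$ has exactly the labels on the edges. Conflict cubes are defined as before. For nonempty $V$, let $\dim V$ be the largest depth of a conflict tree. Let $V_{s,c}$ be the set of members of $V$ with label $c$ at $s$.

*Lemma 2:* If there are $M$ states and every conflict cube has depth at most $D$, then $\dim\mathcal F\le D\log_2(1+ML^2)$.

*Proof:* Regard a conflict cube as an unordered set of states, each with an unordered pair of labels. Let $\#V$ count the conflict cubes of a nonempty $V$, including the empty cube.

Let $c,c'$ conflict at $s$, with $V_{s,c}$ and $V_{s,c'}$ nonempty. A cube of either subclass is a cube of $V$ that does not involve $s$. A cube of both subclasses yields a further cube of $V$, by adjoining $s$ with the pair $\{c,c'\}$. Hence $\#V\ge\#V_{s,c}+\#V_{s,c'}$.

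By induction, a conflict tree of depth $T$ forces $\#\mathcal F\ge2^T$. On the other hand, $\#\mathcal F\le(1+ML^2)^D$. ∎

*Lemma 3:* Let $\dim\mathcal F\le T$. To each $f$ and each sequence of at most $n$ states one can assign a code, from a set of size at most $(1+nL)^T$, with the following property. The code and $s_1,\dots,s_t$ determine a conflict-free set of labels that contains the label of $f$ at $s_t$.

*Proof:* Let $K(V,s)$ be the set of labels $c$ for which $V_{s,c}$ is nonempty and has the same dimension as $V$. This set is conflict-free, since two conflicting members would give $V$ a deeper tree.

Start with $V=\mathcal F$. At time $t$, let $c$ be the label of $f$ at $s_t$. If $c\in K(V,s_t)$, output $K(V,s_t)$. Otherwise record $(t,c)$, output $\{c\}$, and replace $V$ by $V_{s_t,c}$. Each record lowers the dimension, so there are at most $T$ records. Their list is the code. ∎

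An *adversary* is a rule that, from $X_1,\dots,X_{t-1}$, either stops or selects a state $s_t$ and a distribution $Q_t$, from which $X_t$ is then drawn. It stops after at most $n$ rounds. A quantity is *predictable* if its value at time $t$ is a function of $X_1,\dots,X_{t-1}$. Sums over $t$ extend over the rounds played.

*Lemma 4:*

$$R_n\le\sup_{\text{adversaries}}E\sup_{f\in\mathcal F}\sum_t\big[U(Q_t)-l(f(s_t),X_t)\big]. \tag{10}$$

This remains true if the losses $l(f(s),x)$ on the right are replaced by any real numbers that are no larger and are bounded below.

*Proof:* For a history $h$ of states and letters, let $V_0(h)$ be minus the least total loss in $\mathcal F$, computed with the replaced losses. Put $V=V_0$ on histories of length $n$. On shorter histories put

$$V(h)=\max\Big\{V_0(h),\ \sup_s\inf_\beta\max_x\big[l(\beta,x)+V(h,s,x)\big]\Big\},$$

where $\beta$ ranges over finite mixtures of strategies. These values are finite, and playing a nearly minimizing $\beta$ in each round shows that $R_n\le V(\emptyset)$.

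The vectors $l(\beta,\cdot)$ form a convex subset of $\mathbb R^A$. By the minimax theorem, the inner infimum equals

$$\max_Q\Big[U(Q)+\sum_xQ(x)V(h,s,x)\Big].$$

Making nearly maximizing choices at every history defines an adversary whose value in (10) is arbitrarily close to $V(\emptyset)$. ∎

Let $\Psi(y)=e^{|y|}-1-|y|$. Its power series gives $\Psi(y/\theta)\le\Psi(y)/\theta^2$ for $\theta\ge1$, and $\Psi(y)\le y^2$ for $|y|\le1$.

*Lemma 5:* Fix an adversary and $\delta\ge0$. For each of at most $I$ values of $i$, let $\Lambda_i>0$, and let a finite set $J_i$ index predictable vectors $w_t^{i,j}$. Let $z_t$ be predictable, with $Q_tz_t=0$. Suppose that for every outcome and every $f$ there are indices $j_i\in J_i$ and numbers $G_t\ge0$ such that, with $w_t^i=w_t^{i,j_i}$, in every round

$$U(Q_t)-l(f(s_t),X_t)\le z_t(X_t)+\sum_i\big[w^i_t(X_t)-Q_tw^i_t\big]-G_t+\delta, \tag{11}$$

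$$\Lambda_i\,Q_t\Psi(w^i_t/\Lambda_i)\le G_t+\delta\quad\text{for all } i. \tag{12}$$

Then the expectation in (10) is at most $I\sum_i\Lambda_i\ln|J_i|+2n\delta$.

*Proof:* Put

$$Z^{i,j}=\sum_t\Big[w_t^{i,j}(X_t)-Q_tw_t^{i,j}-I\Lambda_i\,Q_t\Psi\big(w_t^{i,j}/(I\Lambda_i)\big)\Big].$$

For any vector $y$, we have $\ln Qe^y\le Qy+Q\Psi(y)$. Successive conditioning therefore gives $E\exp\{Z^{i,j}/(I\Lambda_i)\}\le1$. By Jensen's inequality, $E\max_jZ^{i,j}\le I\Lambda_i\ln|J_i|$.

For the indices $j_i$ of a given $f$, the last term in each bracket is at most $(G_t+\delta)/I$ in magnitude, by (12). Summing (11) over $t$ shows that the sum in (10) is at most

$$\sum_tz_t(X_t)+\sum_i\max_jZ^{i,j}+2n\delta .$$

This bound does not depend on $f$, and its first term has mean zero. ∎

The last lemma is the one that replaces curvature assumptions.

*Lemma 6:* Let two strategies satisfy $\phi_k(b,b')\le\lambda$, where $k\ge1$ and $\lambda>0$, and put $w=l(b,\cdot)-l(b',\cdot)$. Then for every $Q$,

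$$Qw^2\le(108\lambda+6\|w\|)\big[\Delta(Q\|b)+\Delta(Q\|b')+\lambda/k\big]. \tag{13}$$

If each of $b,b'$ is a Bayes response to a distribution with letter probabilities at least $\rho$, then also $\|w\|\le e\lambda/\rho$.

*Proof:* In a simple test of mean $j$, the variable $Y=W-EW$ has variance $v=jQw^2$. Its fourth moment is $3v^2+jQw^4\le3v^2+\|w\|^2v$. Hölder's inequality gives $v^3\le(E|Y|)^2EY^4$, and hence

$$v\le3(E|Y|)^2+\|w\|\,E|Y|. \tag{14}$$

Let $j$ be $\lambda$ divided by the bracket in (13), so that $j\le k$. By (6), $E|W|\le3\lambda$, and therefore $E|Y|\le6\lambda$. Substitution in (14) gives (13).

For the second claim, take $j=1$ and a distribution $Q\ge\rho$ with $\Delta(Q\|b)=0$. The sample consists of the single letter $x$ with probability at least $\rho/e$. Thus $\lambda\ge EW^+\ge(\rho/e)\,w(x)$ for every $x$. Exchanging $b$ and $b'$ completes the proof. ∎

*Proof of Theorem 1:* The lower bounds have been established. For the upper bounds, fix a finite $a>2a_n$ in case a), or $a>T_n$ in case b). Put

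$$\epsilon=a/n,\quad I=\lfloor\log_2n\rfloor,\quad k_i=n2^{-i},\quad \lambda_i=a2^{-i}\qquad(0\le i\le I). \tag{15}$$

Thus $k_i\ge1$, $\lambda_i/k_i=\epsilon$ and $\lambda_I<2\epsilon$.

*Labels.* The label of $f$ at $s$ is the vector $l(f(s),\cdot)$ rounded up to multiples of $\epsilon$. Two labels conflict at level $i$ if $\phi_{k_i}(c,c')\ge\lambda_i$. At level $i$ there is no conflict cube of depth $2^i$ in case a), by Lemma 1. There is no conflict tree of that depth in case b), by (7). In particular, there are no conflicts at level $0$.

Rounding changes the value of a test by at most $k_i\epsilon=\lambda_i$. Hence strategies whose labels do not conflict at level $i$ satisfy

$$\phi_{k_i}(b,b')\le2\lambda_i. \tag{16}$$

By Lemma 6, their loss vectors differ by at most $2e\lambda_i/\rho$. Taking $i=0$ shows that the number of labels at a state is at most $L=(7n/\rho)^A$.

For each state and each label that occurs there, fix one strategy $f(s)$ with that label as its *representative*. We shall use only (16) and the following property, with $\kappa=2e/\rho$.

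(∗) *Every set of representatives that is conflict-free at level $i$ either has diameter at most $\kappa\lambda_i$, or contains a member whose loss exceeds that of any other member by at most $\kappa\epsilon$ at every letter.*

Under Assumption A the first alternative always holds. The second is included for Theorem 3.

*Codes.* Put $\Theta=\log_2(1+ML^2)$ in case a) and $\Theta=1$ in case b). The dimension at level $i$ is at most $(2^i-1)\Theta$, where Lemma 2 is used in case a).

Apply Lemma 3 at every level, and intersect the resulting sets. This gives nested sets $K_t^0\supseteq\dots\supseteq K_t^I$ that contain the label of $f$ at $s_t$, with $K_t^i$ conflict-free at level $i$. The set $K_t^0$ does not depend on $f$. The sets $K_t^0,\dots,K_t^i$ are determined by $s_1,\dots,s_t$ and by the codes of levels $0,\dots,i$. These codes range over a set $J_i$ with

$$\ln|J_i|\le2^{i+1}\Theta\ln(1+nL). \tag{17}$$

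*Chaining.* Fix an adversary and a round, drop the subscript $t$, and identify labels with their representatives. As long as $K^i$ has diameter at most $\kappa\lambda_i$, let $b^i$ minimize $\Delta(Q\|\cdot)$ over $K^i$, with ties broken by a fixed rule.

If this continues through level $I$, let $b$ be the representative of $f$. Otherwise, at the first level where the diameter is larger, let $b$ be the member provided by (∗), again chosen by a fixed rule. Put $b^i=b$ from that level on. In both cases,

$$l(f(s),\cdot)\ge l(b,\cdot)-(\kappa+1)\epsilon,\qquad \|l(b^I,\cdot)-l(b,\cdot)\|\le2\kappa\epsilon .$$

Define

$$G=\Delta(Q\|b),\qquad z=Q\,l(b^0,\cdot)-l(b^0,\cdot),\qquad w^i=l(b^{i-1},\cdot)-l(b^i,\cdot)\quad(1\le i\le I).$$

For each fixed element of $J_i$ the vector $w^i$ is predictable. It is set to zero on histories where those codes cannot be decoded or give an empty intersection. Since

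$$U(Q)-l(b,x)=-G+Q\,l(b,\cdot)-l(b,x),$$

telescoping gives (11) with $\delta=6\kappa\epsilon$.

If $w^i\ne0$, then $b^{i-1}$ and $b^i$ lie in $K^{i-1}$, whose diameter is at most $\kappa\lambda_{i-1}$. Both have excess loss at most $G$, because $b$ belongs to every set over which we minimized. By (13) and (16),

$$Q(w^i)^2\le(216+6\kappa)\lambda_{i-1}(2G+2\epsilon).$$

Thus (12) holds with $\Lambda_i=444\kappa\lambda_{i-1}$. Lemmas 4 and 5, with (17), now give

$$R_n\le C\kappa\,\Theta\,I^2\ln(1+nL)\,a. \tag{18}$$

Here $\ln(1+nL)\le CA\ell$, and in case a), $\Theta\le C(\ln M+A\ell)$. Letting $a$ decrease to $2a_n$ or to $T_n$ completes the proof. ∎

## III. Logarithmic and Squared-Error Loss

In coding and gambling, small probabilities are the rule, and a factor $1/\rho$ is not acceptable. We now remove Assumption A for the logarithmic loss. Here $\boldsymbol B$ is the set of distributions on $\boldsymbol X$, and $l(p,x)=-\ln p(x)$. Members of $\mathcal F$ may assign probability zero, while schemes use positive probabilities.

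In this case the gain $\phi_k$ can be replaced by a formula. For nonnegative vectors $p,p'$, put

$$\sigma_k(p,p')=\max_x\ \min\Big\{1,\ \sqrt k\,\big|\sqrt{p(x)}-\sqrt{p'(x)}\big|,\ k\,\big|p(x)-p'(x)\big|\Big\}. \tag{19}$$

Consider trees whose edge vectors have the form $-\ln p$, where $p$ is nonnegative with total mass between $1-1/n$ and $1$. Being realized then means that $f(s)\ge p$ along each path. Let $T_n^{\log}$ be defined as in (7) over these trees, with $\sigma_{n/D}(p,p')$ in place of $\phi_{n/D}$.

*Theorem 2:* Let the loss be logarithmic, let $\mathcal F$ be any class, and put $\ell=\ln(An)$.

a) If there are $M$ states, then

$$r_n\le R_n\le CA\,\ell^3(\ln M+A\ell)\,(r_n+1). \tag{20}$$

b) For an arbitrary set of states,

$$C^{-1}T_n^{\log}-1\le R_n\le CA\,\ell^3\,(T_n^{\log}+1). \tag{21}$$

We prove this in the Appendix.

Each term in (19) has a meaning. A choice between two codes is worth at most one bit, which gives the first term. When the letter $x$ occurs many times in $k$ visits, hindsight gains from the Gaussian fluctuation of its count, which gives the second. When it is unlikely to occur at all, the gain is linear in $k$, which gives the third.

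The third term explains why distances between square roots cannot determine the regret of every class. Take a binary alphabet, $n$ states, and all maps into two distributions $p,p'$. Then

$$R_n=n\ln\big(1+|p(1)-p'(1)|\big).$$

This value is attained by normalizing $\max(p,p')$, and it is forced by visiting each state once. For small $u$, the pairs of probabilities $\{0,u\}$ and $\{\frac12,\frac12+\sqrt u\}$ have comparable square-root distances. Their regrets are of order $nu$ and $n\sqrt u$, respectively.

Assumption A is also unnecessary for squared error.

*Theorem 3:* Let $\boldsymbol X=\{0,1\}$, $\boldsymbol B=[0,1]$ and $l(b,x)=(b-x)^2$. For every class,

$$\tfrac12T_n\le R_n\le C\ln^3n\,(T_n+1),$$

and if there are $M$ states, then

$$a_n\le r_n\le R_n\le C\ln^3n\,\ln(Mn)\,(a_n+1). \tag{22}$$

The value of $R_n$ does not change if the letters are allowed to range over all of $[0,1]$.

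The proof, also in the Appendix, uses the second alternative in (∗).

## IV. Limits of the Equivalence

One might hope that (1) holds for every loss and every class, or without any dependence on $M$. Neither is true.

*Theorem 4:*

a) Let $1\le D\le n$ and $M=2^D-1$. For the binary logarithmic loss there is a class on $M$ states that satisfies Assumption A with $\rho=1/4$, such that

$$R_n\ge D\ln\tfrac32,\qquad r_n\le C\ln^2n .$$

b) There is a fixed loss with two letters and six strategies, and for every $n$ a class on $n$ states, such that

$$R_n\ge\sqrt{n/12},\qquad r_n\le Cn^{1/3}. \tag{23}$$

c) For every $n$ there is a loss with six letters, and a class on $n$ states that satisfies Assumption A with $\rho=n^{-2/3}/14$, for which (23) holds.

The constructions are given in the Appendix.

Part a) is the familiar example of thresholds. With $D=n$, it shows that $\ln M$ cannot be replaced by a smaller power of $\ln M$ in (8) or (20), whatever the power of $\ln n$. Part b) shows that Corollary 1 fails without admissibility, and part c) shows that some power of $1/\rho$ is needed in (8). We have not determined the best powers of $\ln n$, $A$ and $1/\rho$.

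## V. Markovian and Parametric Schemes

In the machines of [16], the state is computed from the past by a next-state function. The upper bounds above hold for every state sequence, so they apply to these machines. The most useful case is a Markovian machine of order $k$, whose state is the window $(x_{t-k},\dots,x_{t-1})$. There $\ln M=k\ln A$.

*Corollary 2:* Let $\mathcal F$ be any class of output functions of the last $k$ letters. Suppose that Assumption A holds or that the loss is logarithmic. Then there is a scheme whose regret on every individual sequence of length $n$ is at most

$$K\,(k+\ln n)\ln^3n\,(r_n+1), \tag{24}$$

where $K$ depends only on $A$ and, under Assumption A, on $\rho$.

The class may be a neural network with discontinuous units and unbounded weights, or a nonparametric family. In (24), $r_n$ refers to independent pairs of a window and a letter, with an arbitrary joint distribution. Only the upper bound is asserted here. Consecutive windows of one sequence overlap, and this may make a particular class easier than $r_n$ indicates.

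For real-valued data in $[0,1]$, let the state be the last $k$ samples, each quantized to $q$ levels, as in the piecewise constant predictors of [16, Section V]. By Theorem 3, any subclass of these predictors can be matched under squared error with regret at most

$$C\,(k\ln q+\ln n)\ln^3n\,(a_n+1).$$

The number $q^k$ of cells enters the factor only through its logarithm. The remaining cost is the overfitting of the chosen subclass on independent data.

Finally, finiteness of the state set can be replaced by advance notice.

*Corollary 3:* Let the state set be arbitrary, and suppose that Assumption A holds or that the loss is that of Theorem 2 or Theorem 3. If the observer is told in advance which states will occur, without their order or multiplicities, then regret at most $K\ln^4n\,(r_n+1)$ is attainable on every sequence of length $n$. Here $K$ depends only on $A$ and, under Assumption A, on $\rho$.

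Indeed, at most $n$ states are announced, and restricting the class to them does not increase $r_n$.

## Appendix

*Proof of Theorem 2:* We first show that for $1\le k\le n$, and nonnegative $p,p'$ with masses in $[1-1/n,1]$, the pair $-\ln p,-\ln p'$ has a test of mean $k$ whose value is at least

$$C^{-1}\sigma_k(p,p')-Ck/n. \tag{A.1}$$

Write $\sigma=\sigma_k(p,p')$, $H^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ and $\gamma=2^{-11}$.

*Case 1: $kH^2\ge\gamma\sigma$.* Normalize $p$ and $p'$ to distributions, and let $\bar H$ be the corresponding distance between them. Normalization moves each vector of square roots by at most $1/n$, so $\bar H^2\ge H^2/2-4/n^2$.

Use the uniform prior on these two sources. The minimum in the definition of the value is at most the loss of the true source plus $2N/n$. Hence the value is at least the mutual information between the source and the sample, minus $2k/n$.

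The binary entropy of $\pi$ is at most $2\ln2\sqrt{\pi(1-\pi)}$ nats [13]. Applying this to the posterior bounds the conditional entropy of the source by

$$\ln2\cdot E(1-\bar H^2/2)^N=\ln2\cdot e^{-k\bar H^2/2}.$$

The value is therefore at least $\ln2\,(1-e^{-k\bar H^2/2})-2k/n$. Since $k\bar H^2/2\ge\gamma\sigma/4-2k/n^2$ and $\sigma\le1$, (A.1) follows.

*Case 2: $kH^2<\gamma\sigma$.* Let $Y$ be the set of letters at which $p$ and $p'$ are positive and within a factor four of each other. Outside $Y$, we have $\max(p,p')\le4(\sqrt p-\sqrt{p'})^2$. Thus each vector has mass at most $4H^2$ outside $Y$. In particular, a letter $x$ that attains the maximum in (19) belongs to $Y$, since otherwise $\sigma\le4kH^2<\sigma$.

Use the simple test in which $Q$ is $p$ restricted to $Y$ and normalized. We have $p(Y)\ge1-1/n-4H^2\ge1/2$, so

$$\Delta(Q\|{-\ln p})=-\ln p(Y)\le2/n+8H^2 .$$

With $w=\ln(p/p')$ on $Y$,

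$$p(Y)\,Qw\le\sum_Y\frac{(p-p')^2}{p'}+p(Y)-p'(Y)\le13H^2+1/n .$$

The two excess losses in (6) therefore add up to at most $42H^2+6/n$.

The number $N_x$ of occurrences of $x$ is Poisson with mean $\mu\ge kp(x)$, and it is independent of the other counts. Hence

$$E|W|\ge\tfrac12E|W-EW|\ge\tfrac12|w(x)|\,E|N_x-\mu| .$$

By (14), $E|N_x-\mu|\ge\min\{\mu/2,\sqrt{\mu/6}\}$. Because $x\in Y$,

$$|w(x)|\ge\frac{|p(x)-p'(x)|}{4p(x)},\qquad |w(x)|\ge\frac{|\sqrt{p(x)}-\sqrt{p'(x)}|}{\sqrt{p(x)}} .$$

So $|w(x)|\mu\ge\sigma/4$ and $|w(x)|\sqrt\mu\ge\sigma$, which give $E|W|\ge\sigma/16$. By (6), the value is at least $\sigma/32-21\gamma\sigma-3k/n$. This proves (A.1).

*Lower bound and codes.* Lemma 1 and (A.1) give the left inequality in (21). They also show that a cube of depth $D\le n$, with $\sigma_{n/D}\ge\lambda$ at every node, satisfies $D\lambda\le C(r_n+1)$.

In case a), choose $a=C'(r_n+1)$, with an absolute $C'\ge1$ larger than this last constant. In case b), choose $a=T_n^{\log}+1$. Use the parameters (15).

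The label of $f$ at $s$ is $f(s)$ rounded down to multiples of $\eta=1/(An)$. It has mass at least $1-1/n$, and there are at most $L=(An+1)^A$ labels. Two labels conflict at level $i$ if $\sigma_{k_i}\ge\lambda_i$. Exactly as in the proof of Theorem 1, we obtain nested sets $K_t^i$, conflict-free at level $i$, whose codes satisfy (17).

If $p$ is the label of $f$ at $s$, then $f(s)\le p+\eta$. We apply Lemmas 4 and 5 with the loss of $f$ replaced by the finite quantity $-\ln(p(x)+\eta)$.

If $\lambda_I>1/2$, then $a>n/4$, and the uniform strategy gives $R_n\le n\ln A\le4a\ln A$. Otherwise let $i_0$ be the first level with $\lambda_i\le1/2$. Since $a\ge1$, we have $\lambda_{i_0}>1/4$.

*Widths.* Fix an adversary, a round, and a letter $x$. For $i\ge i_0$, let $u_i\le v_i$ be the least and greatest values of $p'(x)+\eta$ over the labels $p'\in K^i$, and put $d_i=\sqrt{v_i}-\sqrt{u_i}$. Call $x$ *narrow* at level $i$ if $v_i-u_i<\epsilon$.

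Adding $\eta$ only reduces a difference of square roots. So if $x$ is not narrow, the absence of conflicts gives $d_i^2<\lambda_i\epsilon$. Moreover,

$$\frac{d_i}{2\sqrt{u_i}+d_i}=\frac{d_i^2}{v_i-u_i}<\lambda_i\le\frac12 .$$

Thus a letter that is not narrow satisfies

$$d_i^2\le\lambda_i\epsilon,\qquad d_i\le4\lambda_i\sqrt{u_i}. \tag{A.2}$$

In either case $d_i^2\le\epsilon$. At the last level, $\lambda_I<2\epsilon$ and $v_I\le2$ give $v_I-u_I\le4\epsilon$.

*Chaining.* We stop refining each letter once it is narrow, as in chaining with brackets [18]. We also average with the true distribution, as in [7].

Let $i_x$ be the first level from $i_0$ on at which $x$ is narrow, or $I$ if there is none. Put

$$q=\sqrt Q,\qquad h_{i_0-1}=q,\qquad h_i(x)=\sqrt{v_{\min(i,i_x)}}\quad(i_0\le i\le I),\qquad h=h_I .$$

Then $p+\eta\le h^2\le p+\eta+4\epsilon$, and so $\sum_xh(x)^2\le1+5A\epsilon$. On the support of $Q$, define

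$$w^i=4\ln\frac{h_i+q}{h_{i-1}+q},\qquad z=U(Q)+\ln Q ,$$

and set these vectors to zero elsewhere. Let $G=\sum_x(h(x)-q(x))^2$. The inequality of arithmetic and geometric means gives

$$\ln\frac{p+\eta}{Q}\le2\ln\frac hq\le4\ln\frac{h+q}{2q}=\sum_iw^i .$$

Also, by $\ln y\le y-1$,

$$Q\sum_iw^i\le2\sum_xq(x)\big(h(x)-q(x)\big)=\sum_xh(x)^2-1-G\le5A\epsilon-G .$$

Hence (11) holds with $\delta=5A\epsilon$.

We verify (12) with $\Lambda_i=64\lambda_i$, using

$$e^{|w^i|/4}-1=\frac{|h_i-h_{i-1}|}{\min(h_i,h_{i-1})+q}. \tag{A.3}$$

At level $i_0$ we have $\Lambda_{i_0}\ge16$. Since $\Psi(y)\le(e^{|y|}-1)^2/2$,

$$\Lambda_{i_0}Q\Psi(w^{i_0}/\Lambda_{i_0})\le Q\Psi(w^{i_0}/4)\le\tfrac12\sum_x\big(h_{i_0}(x)-q(x)\big)^2\le G+A\epsilon .$$

The last step uses $(h_{i_0}-h)^2\le d_{i_0}^2\le\epsilon$ at each letter.

For $i>i_0$, $w^i(x)$ vanishes unless $x$ is not narrow at level $i-1$. In that case (A.2) and (A.3) give

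$$|w^i(x)|\le16\lambda_{i-1}\le\Lambda_i,\qquad Q(x)\,w^i(x)^2\le16\lambda_{i-1}\epsilon .$$

The left side of (12) is then at most $A\epsilon$.

Lemmas 4 and 5 now yield

$$R_n\le C\,\Theta\,I^2\ln(1+nL)\,a+10Aa .$$

Since $\ln(1+nL)\le CA\ell$, and $\Theta\le C(\ln M+A\ell)$ in case a), both (20) and (21) follow. ∎

*Proof of Theorem 3:* The lower bounds hold as before. Repeat the proof of Theorem 1 with $a=2a_n+1$ or $a=T_n+1$. The losses lie in $[0,1]$ and $\epsilon\ge1/n$, so there are at most $(n+1)^2$ labels. By (18), it suffices to verify (∗) with $\kappa=64$.

Let $b<b'$ be the extreme members of a set of representatives that is conflict-free at level $i$. Put $d=b'-b$ and $\mu=(b+b')/2$. By symmetry assume $\mu\le1/2$, and note that $d\le2\mu$.

Use the simple test with $Q(1)=\mu$ and $j=\min\{k_i,1/(4\mu)\}$. Then $W=2d\sum_t(X_t-\mu)$ has mean zero, and both excess losses equal $d^2/4$. Considering only samples that contain no ones, we obtain

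$$\tfrac12E|W|=EW^-\ge2jd\mu(1-\mu)e^{-j\mu}\ge\tfrac34\,jd\mu .$$

The value of the test is thus at least $\frac34jd\mu-\frac14jd^2\ge\frac14jd\mu$. By (16), either $d\le32\lambda_i$ or $d\mu\le8\epsilon$.

In the first case the loss vectors of the set have diameter at most $2d\le64\lambda_i$. In the second case $b'$ is the best member of the set at the letter $1$. At the letter $0$ it exceeds any other member by at most $2d\mu\le16\epsilon$. This proves (∗).

For letters in $[0,1]$, give the binary scheme independent bits $Y_t$ with means $x_t$. For every $b$, we have $E(b-Y_t)^2=(b-x_t)^2+x_t(1-x_t)$. The regret against each $f$ on the real sequence therefore equals its expected regret on the bits, which is at most the binary value of $R_n$. The reverse inequality is immediate. ∎

*Proof of Theorem 4:* a) Let $\boldsymbol S=\{1,\dots,M\}$. For $0\le\theta\le M$, let $f_\theta(s)$ give the letter $1$ probability $3/4$ if $s\le\theta$, and $1/4$ otherwise.

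Run a binary search for $\theta$, with fair coin tosses as the answers. In $D$ rounds every scheme has expected loss at least $D\ln2$, while some threshold has loss $D\ln(4/3)$. This gives the lower bound.

For i.i.d. data, work in epochs of doubling length. In each epoch, use the uniform Bayes mixture over $\theta=0$ and the thresholds located at states seen in earlier epochs. Its regret against these thresholds is at most $\ln(n+1)$.

Any other threshold differs from one of them only on an interval that contains no earlier state. Each new sample in that interval costs at most $\ln3$. Sort the old and new samples together by state, breaking ties at random. The new samples are no more numerous than the old. By exchangeability, any $g$ specified consecutive positions are all new with probability at most $2^{-g}$. The longest run of new samples therefore has mean $O(\ln n)$. Summing over the $O(\ln n)$ epochs gives the upper bound.

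b) Let $\boldsymbol X=\{0,1\}$. Two strategies are the guesses $0$ and $1$, with the Hamming loss. The other four are pairs $(\alpha,y)\in\{0,1\}^2$, with

$$l((\alpha,y),x)=\mathbf 1\{x\ne\alpha\}+2\cdot\mathbf 1\{x\ne y\}.$$

The class consists of the maps $f(s)=(\alpha,y_s)$ on $n$ states, where $\alpha$ is common to all states and the $y_s$ are arbitrary.

Visit each state once, with fair bits as letters. Every scheme has expected loss at least $n/2$. The best rule takes $y_{s_t}=x_t$ and the majority letter for $\alpha$. Hence

$$R_n\ge E\Big|\sum_{t=1}^n\big(X_t-\tfrac12\big)\Big|\ge\sqrt{n/12},$$

by the comparison of moments used in Lemma 6.

For the upper bound, put $\eta=n^{-1/3}$. On first visits to states, use exponential weights with rate $\eta$ over the two constant guesses. If one of the guesses makes $F$ errors on these rounds, the scheme makes at most

$$\frac{\eta F+\ln2}{1-e^{-\eta}}\le(1+\eta)F+\frac2\eta$$

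errors in expectation [9, Theorem 2.4]. On repeated visits, guess the letter last seen in that state. For any choice of the $y_s$, this makes at most $2\sum_t\mathbf 1\{x_t\ne y_{s_t}\}$ errors.

Let $m_\alpha$ be the number of rounds with $x_t\ne\alpha$. Let $Z_\alpha$ be $m_\alpha$ minus the number of distinct states in those rounds. At least $Z_\alpha$ of those rounds are repeated visits, so the regret is at most

$$\frac2\eta+\sum_{\alpha=0,1}(\eta m_\alpha-Z_\alpha)^+. \tag{A.4}$$

For an i.i.d. source, condition on the letters, and write $m=m_\alpha$ and $Z=Z_\alpha$. The $m\le n$ states in question are i.i.d. on $n$ points. By concavity, the expected number of distinct states is largest for the uniform law, and so

$$EZ\ge m-n\big(1-(1-1/n)^m\big)\ge\frac{m(m-1)}{3n}.$$

Changing one state changes $Z$ by at most one, so $\operatorname{Var}Z\le m$ by the Efron–Stein inequality.

If $m\le6\eta n+1$, then $(\eta m-Z)^+\le6\eta^2n+1$. Otherwise $EZ\ge2\eta m$, and

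$$E(\eta m-Z)^+\le E(EZ-Z-\eta m)^+\le\frac{\operatorname{Var}Z}{4\eta m}\le\frac1{4\eta}.$$

Thus (A.4) has expectation at most $Cn^{1/3}$.

c) Add four letters to the preceding example, one for each pair strategy. At such a letter the corresponding pair strategy has loss $0$, and the other five strategies have loss $\zeta=n^{-2/3}$.

Let $\rho=\zeta/14$, and consider the distribution with mass $1-5\rho$ at one new letter and mass $\rho$ at each other letter. The corresponding pair strategy has expected loss at most $9\rho$. Every other strategy has expected loss at least $(1-5\rho)\zeta\ge9\rho$. Hence Assumption A holds.

The lower bound in (23) is unchanged. For the upper bound, use the same scheme, and make no update after a round with a new letter. These rounds add at most $n\zeta=n^{1/3}$ to the regret. ∎
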